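# The Worth of a Sequential Sweep: Tight Guarantees for Information-Theoretic Co-clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Information-theoretic co-clustering can be performed by batch updates (IT-CC) or by sequential ones (SCC). Bekkerman and Scholz proved that the local optima of SCC form a strict subset of those of IT-CC. We determine what this difference is worth in the worst case. For a table with $n$ equally likely rows and $k$ row clusters, every local optimum of SCC retains a fraction $(1-o(1))(k-1)/(2n\ln(n/k))$ of the information between the rows and the column clusters. This is sharp, including the constant, and IT-CC has no positive guarantee. We then turn to the usual random start, with $k$ fixed. With constant probability, one sweep of SCC attains a fraction $\Omega(\sqrt s/n)$ of the value of every clustering whose clusters have at least $s$ rows. Further sweeps cannot improve this order. The corresponding fraction for IT-CC is $\Theta(1/n)$, however long it runs. No generative model is assumed.

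**Keywords:** Information-theoretic clustering, co-clustering, Hartigan's method, local search

## 1. INTRODUCTION

Anyone who co-clusters a large contingency table has to choose between two kinds of updates. The IT-CC algorithm of Dhillon et al. [4] reassigns all rows at once, and is easy to distribute. Sequential co-clustering (SCC) moves one row at a time, and takes much more effort to distribute. Bekkerman and Scholz [1, Propositions 3.1 and 3.2] justified this effort by proving that every local optimum of SCC is one of IT-CC, and that the converse fails. They conjectured that the sequential method also finds better solutions, and finds them sooner. Two gaps separate their result from this conjecture:

• **Fewer local optima need not be better ones.** The inclusion gives no bound on the information that a local optimum retains.

• **The worst local optimum need not be reached.** The algorithms are started at random, so their trajectories matter too.

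We treat both questions in the worst case over tables. Table 1 summarizes the answers.

| | Worst local optimum (any $k$, $n/k\to\infty$) | Random start (fixed $k$) |
|---|---|---|
| IT-CC | $0$ | $\Theta(1/n)$ |
| SCC | $(1+o(1))\dfrac{k-1}{2n\ln(n/k)}$ | $\Theta(\sqrt s/n)$, after one sweep |

**Table 1: Guaranteed fraction of information, for equally likely rows. The left column compares with the unclustered rows. The right column compares with any clustering whose clusters have at least $s$ rows, and holds with constant probability.**

Section 2 describes the two algorithms. In Section 3 we prove the left column, with a lower bound that also covers unequal row probabilities. In Section 4 we prove the right column. Against a balanced clustering, it shows that one sweep of SCC guarantees a factor of order $\sqrt n$ more than any number of IT-CC iterations.

## 2. INFORMATION-THEORETIC CO-CLUSTERING

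Let $p$ be the joint distribution of a row variable $X$ and a column variable $Y$. There are $n$ rows, all of positive probability. A co-clustering $(\tilde X,\tilde Y)$ groups the columns, and divides the rows into clusters $B_1,\dots,B_k$, possibly empty, where $2\le k\le n$. The objective is the mutual information $I(\tilde X;\tilde Y)$, in nats.

Fix $\tilde Y$ and put
$$N=\frac1{\min_xp(x)},\qquad w_x=Np(x)\ge1,\qquad r_x=\frac{p(\tilde y|x)}{p(\tilde y)},\qquad d_x=r_x-1 .$$
We suppress the argument $\tilde y$, and write $\langle\cdot\rangle$ for the average over $\tilde y\sim p(\tilde y)$. For each $\tilde y$ we have $\sum_xw_xr_x=N$ and $\sum_xw_xd_x=0$.

Let $D(V,m)=V\ln(V/m)-V+m$, with $D(0,0)=0$, and let $h(t)=D(t,1)$. The function $D$ is nonnegative, convex, and homogeneous of degree one. For a set $B$ of rows, define
$$m_B=\sum_{x\in B}w_x,\quad V_B=\sum_{x\in B}w_xr_x,\quad \rho_B=\frac{V_B}{m_B},\quad z_B=V_B-m_B,\quad f(B)=D(V_B,m_B).$$
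We work with the rescaled objective
$$F=\sum_b\langle f(B_b)\rangle=N\,I(\tilde X;\tilde Y).$$
We use the standard estimates
$$\frac{(t-1)^2}{2\max(1,t)}\le h(t)\le\min\left\{(t-1)^2,\ \frac{(t-1)^2}{2\min(1,t)}\right\}.\tag{1}$$
If $\partial_r$ denotes differentiation in the direction $(r,1)$, and $\rho=V/m$, then
$$\partial_rD=r\ln\rho-\rho+1,\qquad \partial_r\partial_{r'}D=\frac{(r-\rho)(r'-\rho)}{V}.\tag{2}$$

An iteration of **IT-CC** simultaneously sends each row $x$ to a nonempty cluster that maximizes $\langle r_x\ln\rho_{B_b}\rangle$. A *sweep* of **SCC**, which follows the sequential Information Bottleneck [14], visits the rows in uniformly random order. It immediately moves the visited row to a cluster that maximizes $\langle g_b(x)\rangle$, where
$$g_b(x)=f(B_b\cup\{x\})-f(B_b\setminus\{x\}).$$
Ties are resolved by a fixed rule that prefers staying. Both methods treat the columns symmetrically, and neither decreases the objective. A *local optimum* of a method is a co-clustering that it leaves unchanged.

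In all our tightness examples, as in the example of [1], the rows are equally likely and each column is its own cluster. Neither method then moves a column. For SCC this holds because merging columns cannot increase information. For IT-CC it holds because each column equals its centroid.

## 3. LOCAL OPTIMA

### 3.1 Goals and Related Work

SCC and IT-CC are the information-theoretic versions of Hartigan's and Lloyd's methods. The inclusion of local optima was proved for $k$-means by Telgarsky and Vattani [15]. Slonim et al. [13] extended the comparison to Bregman divergences, and identified noisy problems on which only Lloyd's method stalls. The strongest separation we know of is by Lederman et al. [9]. For two Gaussians with sufficiently high noise and dimension, nearly all partitions are Lloyd fixed points, while Hartigan's method has no incorrect fixed point. Lyu et al. [11] study optimality under joint moves of several points, and Manthey and van Rhijn [12] study running time.

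Approximation algorithms for the information *lost* by clustering are given in [2, 7], but they are different algorithms from the two considered here. Our goal is a guarantee on the information *retained* by SCC itself, on every table. We are not aware of earlier tight guarantees of this kind. Summing the conditions of local optimality, as we do next, is a familiar device in local search (see, e.g., [8]). That zero probabilities can trap batch updates was observed by Dhillon and Guan [3], and our IT-CC examples use their observation.

### 3.2 Sequential Co-clustering

PROPOSITION 3.1. *For every table, every local optimum of SCC, and every $\kappa>2$,*
$$I(\tilde X;\tilde Y)\ \ge\ \frac{(1-2/\kappa)(k-1)}{N\,\bigl(2\ln(1+\kappa N/k)+12\bigr)}\;I(X;\tilde Y).$$
*With $\kappa=\ln(N/k)$, the factor is $(1-o(1))\dfrac{k-1}{2N\ln(N/k)}$ as $N/k\to\infty$, uniformly in $k$. The symmetric statement holds for the columns.*

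PROOF. Fix a nonempty cluster $B=B_b$, and drop the subscript from $m,V,\rho,z$. We use the fact that no row gains by entering $B$.

Let $x\in B_a$ with $a\ne b$. Convexity, Equation (2) and $w_x\ge1$ give
$$g_a(x)\le w_x(r_x\ln\rho_{B_a}-\rho_{B_a}+1),\qquad g_b(x)\ge w_x\bigl[D(V+r_x,m+1)-D(V,m)\bigr].$$
The first bound sums to $f(B_a)$ over $x\in B_a$. Since $\langle g_b(x)\rangle\le\langle g_a(x)\rangle$, we obtain
$$\Bigl\langle\sum_{x\notin B}w_x\bigl[D(V+r_x,m+1)-D(V,m)\bigr]\Bigr\rangle\le F-\langle f(B)\rangle.\tag{3}$$
Replacing the square bracket by its tangent, row by row, would give the inclusion of [1]. We keep its curvature instead. Put
$$T=V+1,\qquad t=\frac{T}{m+1},\qquad j=D(V,m)-D(T,m+1)=D(1,t)+mD(\rho,t).$$
The square bracket equals $D(T+d_x,T)+d_x\ln t-j$. Hence (3) reads
$$\Bigl\langle\sum_{x\notin B}w_xD(T+d_x,T)\Bigr\rangle\le F+\bigl\langle z\ln t+(N-m)j-f(B)\bigr\rangle.$$

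We need two estimates for the right side. First,
$$(\rho-1)\ln t=h(\rho)+D(1,t)-D(\rho,t)\le h(\rho)+j,$$
so $z\ln t\le f(B)+mj$. Second, $j\le\ln(m+1)h(\rho)$. To see this, regard $\varphi=\ln(m+1)h-j$ as a function of $\rho$. It satisfies $\varphi(0)=\varphi(1)=\varphi'(1)=0$ and
$$\rho\,\varphi''(\rho)=\ln(m+1)-\frac{m}{1+m\rho}.$$
Thus $\varphi$ is concave up to some point of $(0,1)$, and convex afterwards. It is nonnegative on the convex part, and therefore also on the concave part. Together the two estimates give
$$\Bigl\langle\sum_{x\notin B}w_xD(T+d_x,T)\Bigr\rangle\le F+N\,\frac{\ln(m+1)}m\,\langle f(B)\rangle.\tag{4}$$

Next let $\theta=\max\{1,T/(m+2)\}$. We claim that, for $d\ge-1$,
$$h(1+d)\le2(m+2)D(T+d,T)+|d|\ln\theta.\tag{5}$$
We use $D(T+d,T)=d^2\int_0^1\frac{1-u}{T+ud}\,du$. For $d\ge0$, it gives $(m+2)D(T+d,T)\ge D(\theta+d,\theta)$. The difference $h(1+d)-D(\theta+d,\theta)$ vanishes at $d=0$ and has derivative $\ln\frac{\theta(1+d)}{\theta+d}\le\ln\theta$, which proves (5). For $d<0$, the integral gives $2(m+2)D(T+d,T)\ge d^2/\theta$. Now (5) follows from $h(1+d)\le d^2$ and $1-1/\theta\le\ln\theta$.

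Moreover, $\ln\theta\le f(B)=D(m+z,m)$. The left side vanishes for $z\le1$. For $z\ge1$, the derivatives in $z$ satisfy
$$\frac1{m+1+z}\le\frac z{m+z}\le\ln\Bigl(1+\frac zm\Bigr).$$
Since $\sum_xw_x|d_x|\le2N$, inequalities (4) and (5) yield
$$\Bigl\langle\sum_{x\notin B}w_xh(r_x)\Bigr\rangle\le2(m+2)F+N\bigl(2\ln(m+1)+6\bigr)\langle f(B)\rangle.\tag{6}$$
For an empty cluster, (3) still holds and implies (6) directly.

Sum (6) over the $k'$ clusters of weight $m\le\kappa N/k$. Each row lies outside at least $k'-1$ of them, and $\langle\sum_xw_xh(r_x)\rangle=N\,I(X;\tilde Y)$. As $k\le N$, we get
$$(k'-1)\,N\,I(X;\tilde Y)\le NF\bigl(2\ln(1+\kappa N/k)+12\bigr).$$
Finally, $k'-1\ge k-1-k/\kappa\ge(1-2/\kappa)(k-1)$. □

PROPOSITION 3.2. *As $n/k\to\infty$, there are tables with $n$ equally likely rows and local optima of SCC such that*
$$\frac{I(\tilde X;\tilde Y)}{I(X;\tilde Y)}\le(1+o(1))\frac{k-1}{2n\ln(n/k)}.$$
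*If the denominator is replaced by the value of the best row clustering, the same holds with $2\ln2$ in place of $2$. For local optima of IT-CC, both ratios can be arbitrarily small at the same $n$ and $k$.*

PROOF. We specify nonnegative columns $c\in\mathbb R^n$, multiply them by a small $\varepsilon$, and add one column that completes each row to a probability vector. Then $F=\varepsilon\Psi+O(\varepsilon^2)$, where
$$\Psi=\sum_c\sum_B|B|\,D(\bar c_B,\bar c).$$
Here $\bar c_B$ and $\bar c$ are the means of $c$ over $B$ and over all rows. There are finitely many clusterings, so strict comparisons of $\Psi$ carry over to $F$ for small $\varepsilon$.

Take $k-1$ small clusters $B_1,\dots,B_{k-1}$ of size $u=\lfloor(n/k)/\ln(n/k)\rfloor$. The cluster $B_k$ holds the other $L=(1-o(1))n$ rows. For $q\in\{2,L\}$, choose disjoint groups $G_1,\dots,G_q\subseteq B_k$ of size $\lfloor L/q\rfloor$. There are two kinds of columns:

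• Signal column $i\le q$ equals $0$ on $G_i$, equals $q/(q-1)$ on the other groups, and equals $1$ elsewhere. Its mean is $1$ in every cluster.

• Barrier column $b<k$ equals $0$ on $B_b$ and $\gamma>0$ elsewhere.

A row of a small cluster is identical to the other rows of that cluster. Separating it changes nothing, and merging it with another cluster strictly decreases $\Psi$.

Now move a row from $B_k$ to $B_b$. Its signal entries differ from $1$ by numbers in $[-1,1]$ whose squares sum to at most $q/(q-1)$. By (1), the signal columns gain at most
$$\gamma_0=\frac q{2(q-1)}\Bigl(\frac1u+\frac1{L-2}\Bigr).$$
Barrier column $b$ loses exactly $\gamma\ln(u+1)$, and the other barrier columns are unaffected. So $\gamma=\gamma_0/\ln u$ gives a local optimum of SCC. Its value is
$$\Psi=(k-1)\gamma(n-u)\ln\frac n{n-u}\le(k-1)\gamma u=(1+o(1))\frac{q}{q-1}\cdot\frac{k-1}{2\ln(n/k)}.$$

For $q=L$, the clustering into singletons has $\Psi\ge L^2\ln\frac L{L-1}\ge L$. This proves the first claim. For $q=2$, separating $G_1$ from all other rows gives $\Psi\ge(1-o(1))\,2n\ln2$. This proves the second.

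Finally, the same clustering is a local optimum of IT-CC for *every* $\gamma>0$. Rows of small clusters equal their centroids, and rows of $B_k$ have infinite divergence from all other centroids. Letting $\gamma\to0$ proves the last claim. □

The row bound of Proposition 3.1 only requires that no single row move helps. It therefore also covers any clustering left unchanged by a full pass of the deterministic DataLoom protocol of [1].

## 4. THE RANDOM START

The local optima above are very unbalanced, and one may hope that a random start avoids them. In this section the rows are equally likely, so $N=n$ and $w_x=1$. The clustering $\tilde Y$ is given, the rows receive independent uniform labels, and the rows are updated first. The letters $c$ and $C$ denote positive constants that depend only on $k$.

Let $A_{xx'}=\langle d_xd_{x'}\rangle$, and let $\|A_x\|$ be the Euclidean norm of row $x$ of this matrix. Define
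$$v=\frac1n\sum_xd_x^2,\qquad \chi=\langle v\rangle=\frac1n\sum_xA_{xx},\qquad \Lambda=\frac1n\sum_x\|A_x\|.$$
A random clustering has expected value of $F$ of order $\chi$. We show that one sweep replaces each diagonal entry in this quantity by the norm of its whole row.

PROPOSITION 4.1. *Let $n\ge n_0(k)$. For every table with equally likely rows, with probability at least $c$, the first sweep of SCC ends with*
$$I(\tilde X;\tilde Y)\ \ge\ \frac{c\,\Lambda}n\ \ge\ \frac{c\sqrt s}{n}\,I(X^*;\tilde Y)$$
*for every $s$ and every partition $X^*$ of the rows into any number of clusters of size at least $s$.*

Obtaining a sum of row norms from random signs is an idea that goes back to Littlewood [10]. Here it bounds the gains available at the start. The main difficulty is that every move changes the gains of all later moves. We show that these interactions form a Gram matrix up to a small error, so a random order preserves the total gain.

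### 4.1 One Sweep of SCC

Let $M$ be the set of the first $\lfloor n/2\rfloor$ rows visited. The *core* $B_b^\circ$ consists of the rows outside $M$ with initial label $b$. Cores do not move while $M$ is processed. Let $\mathcal G$ be the event that every core has at least $n/(4k)$ rows and every initial cluster size is within $n^{2/3}$ of $n/k$. Its probability tends to $1$ and does not depend on the table. On $\mathcal G$, every set $B$ containing a core satisfies
$$\rho_B\le4k,\qquad|\rho_B-1|\le\sqrt{4kv}.\tag{7}$$

The logarithm is troublesome where a cluster has little mass. Put $R_b=V_{B_b^\circ}$, and call $(b,\tilde y)$ *thin* if $R_b<n/(8k)$. Define
$$\psi(\tau)=\sum_x(1-e^{-r_x\tau}),\qquad\Theta(R)=\int_0^\infty e^{-R\tau}\psi(\tau)^2\frac{d\tau}{\tau^2},$$
$$\Xi=v+\sum_b\mathbf 1[(b,\tilde y)\text{ thin}]\,\bigl(n+\Theta(R_b)\bigr).$$
Note that $1-e^{-n\tau}\le\psi(\tau)\le\min(n\tau,n)$. We will use $\Theta$ through the identity
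$$\int_0^r\!\!\int_0^{r'}\frac{du'\,du}{R+u+u'}=\int_0^\infty e^{-R\tau}(1-e^{-r\tau})(1-e^{-r'\tau})\frac{d\tau}{\tau^2}.\tag{8}$$

LEMMA 4.2. $\mathbb E[\langle\Xi\rangle\mathbf 1_{\mathcal G}]\le C\chi$.

PROOF. Fix $b$ and $\tilde y$. If $v\le1/(16k)$, then (7) shows that the pair is not thin on $\mathcal G$. So assume $v>1/(16k)$.

Given $M$, the expectation of $e^{-\tau R_b}$ is $\prod_{x\notin M}\bigl(1-(1-e^{-r_x\tau})/k\bigr)$. Averaging over $M$ with Maclaurin's inequality gives
$$\mathbb Ee^{-\tau R_b}\le\Bigl(1-\frac{\psi(\tau)}{nk}\Bigr)^{\lceil n/2\rceil}\le e^{-\psi(\tau)/(2k)}.$$
Since $\sum_xr_x^2=n(1+v)$, we have $\psi(\tau)\ge n\tau/2$ at $\tau=1/(1+v)$. By Markov's inequality, the pair is thin with probability at most $P=e^{-n/(8k(1+v))}$. For every $\tau$, Cauchy–Schwarz now gives
$$\mathbb E[\mathbf 1_{\rm thin}\,e^{-\tau R_b}]\le\sqrt P\,e^{-\psi(\tau)/(4k)}.$$
Also $\psi^2e^{-\psi/(4k)}\le\min(n^2\tau^2,C)$, whose integral against $d\tau/\tau^2$ is at most $Cn$. The expected contribution of the pair is therefore at most $Cn\sqrt P\le C(1+v)\le Cv$. □

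Consider any clustering in which the cores are in their initial clusters. Prescribe a move for each row of $M$, where staying counts as a move. For $x\ne x'$, let $K(x,x')$ be the gain in $F$ from making both moves, minus the two gains from making each alone.

LEMMA 4.3. *On $\mathcal G$ there are numbers $\mathcal E(x,x')\ge0$, for $x,x'\in M$, determined by $M$ and the initial labels, with*
$$\sum_{x,x'}\mathcal E(x,x')\le C\langle\Xi\rangle,\qquad\sum_x\mathcal E(x,x)\le C\chi,$$
*and with the following property. For every such clustering and prescription, there are Euclidean vectors $\phi_x$ satisfying*
$$\|\phi_x\|^2\le\mathcal E(x,x),\qquad|K(x,x')-\phi_x\cdot\phi_{x'}|\le\mathcal E(x,x')\quad(x\ne x').$$

PROOF. The vectors have one coordinate for each pair $(b,\tilde y)$, and the inner product is $\sum_b\langle\cdot\rangle$. We bound the contribution of one pair. Summing these bounds over $b$ and averaging over $\tilde y$ defines $\mathcal E$.

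Let $m,V,\rho$ refer to the current cluster $b$. Let $\xi_x$ be $1$ if $x$ is to enter it, $-1$ if $x$ is to leave it, and $0$ otherwise. By (2), the contribution to $K(x,x')$ is
$$\xi_x\xi_{x'}\int_0^1\!\!\int_0^1\frac{(r_x-\hat\rho)(r_{x'}-\hat\rho)}{\hat V}\,d\alpha\,d\beta,\tag{9}$$
where $(\hat V,\hat m)=(V,m)+\alpha\xi_x(r_x,1)+\beta\xi_{x'}(r_{x'},1)$ and $\hat\rho=\hat V/\hat m$. Throughout, $\hat m\ge n/(4k)$ and $R_b\le\hat V\le n$. If $\hat V$ can vanish, we add a positive number to $V$ and let it tend to zero.

*Suppose the pair is not thin.* Put $e_x=r_x-\rho$, and take $\xi_xe_x/\sqrt V$ as the coordinate of $\phi_x$. By (7),
$$|e_x|\le a_x:=|d_x|+\min(\sqrt{4kv},4k).$$
These numbers do not depend on the clustering, and they satisfy
$$\sum_xa_x^2\le Cnv,\qquad\sum_xa_x\le Cn,\qquad r_x\le1+a_x.$$
The squared coordinate is at most $Ca_x^2/n$, which sums to at most $Cv$. We also have
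$$|\hat\rho-\rho|=\frac{|\alpha\xi_xe_x+\beta\xi_{x'}e_{x'}|}{\hat m}\le\frac{C(a_x+a_{x'})}n,\qquad|\hat V-V|\le r_x+r_{x'}.$$
Since $V,\hat V\ge n/(8k)$, the integrand of (9) differs from $e_xe_{x'}/V$ by at most
$$\frac C{n^2}\bigl(a_x^2+a_{x'}^2+a_xa_{x'}(a_x+a_{x'})\bigr).$$
This sums to at most $Cv$ over all $x,x'$.

*Suppose the pair is thin.* Take the coordinate to be zero. The integrand has absolute value at most
$$\frac{r_xr_{x'}}{\hat V}+\frac{C(r_x+r_{x'}+1)}n.$$
The second term sums to at most $Cn$. Replace $\alpha$ by $1-\alpha$ if $x$ is leaving, and do the same for $\beta$ and $x'$. When $\xi_x\xi_{x'}\neq0$, we then have $\hat V\ge R_b+\alpha r_x+\beta r_{x'}$. So the integral of the first term is bounded by (8) with $(R,r,r')=(R_b,r_x,r_{x'})$. These bounds sum to at most $\Theta(R_b)$. □

Let $\Gamma$ be the sum, over $x\in M$, of the gain of the best move of $x$ in the *initial* clustering.

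LEMMA 4.4. *Condition on $M$ and the initial labels, and assume $\mathcal G$. For every $\beta>0$, with probability at least $1-C\chi/\beta$, processing $M$ increases $F$ by at least $\Gamma-C\langle\Xi\rangle-\beta$.*

PROOF. After $t$ steps, let $F_t$ be the objective and $U_t$ the unvisited part of $M$. Prescribe to each row of $U_t$ the move that SCC would make if it visited that row next. Let $\Gamma_t$ be the sum of the gains of these moves. Take the vectors of Lemma 4.3, and put $\phi=\sum_{x\in U_t}\phi_x$.

Suppose that $x$ is visited next. Every other $x'\in U_t$ can still make its prescribed move, whose gain has changed by $K(x,x')$. Its new best move gains at least as much. Hence
$$F_{t+1}+\Gamma_{t+1}\ge F_t+\Gamma_t+\zeta_t-\sum_{x'\in U_t}\mathcal E(x,x'),\qquad\zeta_t=\phi_x\cdot\phi.$$
We have $\Gamma_0=\Gamma$ and $\Gamma_{|M|}=0$, and each row is visited once. Summing gives
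$$F_{|M|}-F_0\ge\Gamma-C\langle\Xi\rangle+\sum_t\zeta_t.$$
Given the past, $x$ is uniform in $U_t$. The conditional moments therefore satisfy
$$\mathbb E_t\zeta_t=\frac{\|\phi\|^2}{|U_t|},\qquad\mathbb E_t\zeta_t^2\le\frac{\|\phi\|^2}{|U_t|}\sum_{x\in U_t}\|\phi_x\|^2\le C\chi\,\mathbb E_t\zeta_t.$$

We now use the Dubins–Savage inequality [5]. For $\alpha,\beta>0$, a martingale started at zero ever reaches $\beta$ plus $\alpha$ times its accumulated conditional variance with probability at most $1/(1+\alpha\beta)$. Apply it to the increments $\mathbb E_t\zeta_t-\zeta_t$, with $\alpha=1/(C\chi)$; the case $\chi=0$ is trivial. It gives $\Pr[\sum_t\zeta_t\le-\beta]\le C\chi/\beta$. □

It remains to estimate $\Gamma$. Let $\eta_x$ be $1$ if the initial label of $x$ is $2$, let it be $-1$ if the label is $1$, and let it be $0$ otherwise. Put
$$S_x=\sum_{x'\ne x}A_{xx'}\eta_{x'},\qquad W=\frac kn\sum_{x\in M:\ \eta_x=-1}\max(S_x,0).$$

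LEMMA 4.5. $\mathbb E[\max(W-\Gamma,0)\mathbf 1_{\mathcal G}]\le C\chi+Cn^{-1/3}\Lambda$.

PROOF. Assume $\mathcal G$. Fix an initial cluster $B_b$ and a value $\tilde y$. For $x\in M$, let $m$ and $z$ refer to $B_b\setminus\{x\}$, and put $\hat\rho=1+(z+\alpha d_x)/(m+\alpha)$. Equation (2) gives
$$g_b(x)=\int_0^1d_x(\hat\rho-1)\,d\alpha-\int_0^1r_x(\hat\rho-1-\ln\hat\rho)\,d\alpha.$$
By (7), the first integral differs from $d_xz/m$ by at most $C(d_x^2+v)/n$. These errors sum to at most $Cv$.

The second integral is nonnegative. If the pair is not thin, then $\hat\rho\ge1/(8k)$, and
$$\hat\rho-1-\ln\hat\rho\le8k(\hat\rho-1)^2\le C(z_{B_b}^2+d_x^2)/n^2.$$
Since $\sum_xr_x=n$, the second integrals sum to at most $C(z_{B_b}^2/n+v)$.

If the pair is thin, we use $\hat\rho-1-\ln\hat\rho\le4k+\ln\frac n{R_b+\alpha r_x}$. The second integral is then at most
$$4kr_x+\int_0^{r_x}\!\!\int_0^n\frac{du'\,du}{R_b+u+u'}.$$
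By (8) and $1-e^{-n\tau}\le\psi(\tau)$, these bounds sum to at most $4kn+\Theta(R_b)$.

Now $\mathbb Ez_{B_b}^2\le nv$. By Lemma 4.2, replacing every $\langle g_b(x)\rangle$ by $\langle d_xz\rangle/m$ thus causes an expected total error of at most $C\chi$ on $\mathcal G$.

On $\mathcal G$ we also have $|1/m-k/n|\le Cn^{-4/3}$. The rows of $A$ sum to zero, so $\langle d_xz\rangle$ has mean $-A_{xx}/k$ and variance at most $\sum_{x'\ne x}A_{xx'}^2$. Hence $\mathbb E|\langle d_xz\rangle|\le\|A_x\|$. Replacing $1/m$ by $k/n$ therefore adds an expected total error of at most $Cn^{-1/3}\Lambda$.

After both replacements, the gain $\langle g_2(x)-g_1(x)\rangle$ of moving $x$ from cluster $1$ to cluster $2$ becomes $kS_x/n$. The best move gains at least as much as this move, and at least zero. The claim follows. □

PROOF OF PROPOSITION 4.1. By (1) and Cauchy–Schwarz, summing over the clusters $B$ of $X^*$,
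$$nI(X^*;\tilde Y)\le\sum_B\frac1{|B|}\sum_{x,x'\in B}A_{xx'}\le\sum_B\frac1{\sqrt{|B|}}\sum_{x\in B}\|A_x\|\le\frac{n\Lambda}{\sqrt s}.$$
It remains to show that $F\ge c\Lambda$ with probability at least $c$. We may assume $\chi>0$. Let $C_0\ge2$ be a constant, chosen below.

*Case $\Lambda\le C_0\chi$.* Put $Z=\langle z_{B_1}^2\rangle/n$, for the initial cluster $B_1$. The variable $z_{B_1}=\sum_xd_x(\mathbf 1[x\in B_1]-1/k)$ is a sum of independent centered terms. So $\mathbb EZ=(k-1)\chi/k^2$ and $\mathbb Ez_{B_1}^4\le3(nv)^2$. Minkowski's inequality gives $\mathbb EZ^2\le3\chi^2$. On $\mathcal G$, (1) and (7) give $F_0\ge Z/(8k)$. For large $n$, the Paley–Zygmund inequality yields
$$\Pr[F_0\ge c\chi]\ge c.\tag{10}$$
This bound holds for every table. It settles the present case, because $F$ never decreases.

*Case $\Lambda>C_0\chi$.* Put $\sigma_x^2=\sum_{x'\ne x}A_{xx'}^2$, so that $\frac1n\sum_x\sigma_x\ge\Lambda-\chi\ge\Lambda/2$. The variable $S_x$ is symmetric, with $\mathbb ES_x^2=2\sigma_x^2/k$ and $\mathbb ES_x^4\le3\sigma_x^4$. Hölder's inequality gives $\mathbb E\max(S_x,0)\ge c\sigma_x$. As $S_x$ is independent of $(M,\eta_x)$, we get $\mathbb EW\ge c\Lambda$. Minkowski's inequality gives $\mathbb EW^2\le C\Lambda^2$. By Paley–Zygmund,
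$$\Pr[W\ge c_1\Lambda]\ge c_1,$$
where $c_1>0$ depends on $k$ but not on $C_0$.

Apply Lemma 4.4 with $\beta=c_1\Lambda/4$. Use Lemmas 4.2 and 4.5, with Markov's inequality, to bound each of $C\langle\Xi\rangle$ and $W-\Gamma$ by the same amount. We obtain $F_{|M|}\ge W-3c_1\Lambda/4$, except with probability at most
$$\Pr[\mathcal G^c]+C/C_0+Cn^{-1/3}.$$
For large $C_0$ and $n_0$, this is at most $c_1/2$. Thus $F_{|M|}\ge c_1\Lambda/4$ with probability at least $c_1/2$. □

Keeping the best of $C\ln(2/\delta)$ independent restarts raises the probability to $1-\delta$. The result also applies when both modalities start at random.

COROLLARY 4.6. *Suppose, in addition, that there are $n'$ equally likely columns, assigned independently and uniformly to $\ell$ clusters, where $2\le\ell\le n'$. After one row sweep,*
$$\mathbb E\,I(\tilde X;\tilde Y)\ge c\,\frac{\sqrt s}n\cdot\frac{\ell-1}{n'-1}\,I(X^*;Y).$$

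PROOF. Averaging within column clusters is an orthogonal projection $\Pi$. Its expectation commutes with all column permutations. It therefore acts on vectors of mean zero as the scalar
$$\frac{\mathbb E\operatorname{rank}\Pi-1}{n'-1}=\frac{(\ell-1)\bigl(1-(1-1/\ell)^{n'-1}\bigr)}{n'-1}\ge\frac{\ell-1}{2(n'-1)}.$$
So $\mathbb EA$ is this scalar times the matrix $A$ of the unclustered columns. Since $\Lambda$ is a norm of $A$, the claim follows from Jensen's inequality and Proposition 4.1. □

### 4.2 Comparison with IT-CC

PROPOSITION 4.7. *Let $n\ge n_0(k)$. On every table with equally likely rows, IT-CC attains $I(\tilde X;\tilde Y)\ge(c/n)I(X;\tilde Y)$ with probability at least $c$. Conversely, for every $1\le s\le n/2$ there are a table and a partition $X^*$, with cluster sizes $s$ and $n-s$, such that after any number of iterations*
$$\frac{\mathbb E\,I(\tilde X;\tilde Y)}{I(X^*;\tilde Y)}\le\frac{5(k-1)}{n-1}.$$

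PROOF. The first claim follows from (10), since $\chi\ge I(X;\tilde Y)$ by (1).

For the second, take two equally likely columns. Let $d_x$ be nonzero and constant on each cluster of $X^*$. Here $r_x\le2$, so (1) gives $I(X^*;Y)=I(X;Y)\ge\chi/4$. Given its size, a random cluster $B$ has $\mathbb Ez_B^2=|B|(n-|B|)v/(n-1)$. By (1), the initial clustering has
$$\mathbb E\,I(\tilde X;Y)\le\frac{k-1}{n-1}\,\chi.$$

Now give each row a private column that takes a small fraction of its mass. By continuity, the claimed bound holds for the initial clustering. Every row has infinite divergence from every centroid except its own, so IT-CC never moves. □

On this table, Proposition 4.1 and Markov's inequality show that SCC beats IT-CC by a factor $\Omega(\sqrt s)$ with constant probability, from the same start. Our last result shows that the guarantee for SCC has the right order, even at convergence.

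PROPOSITION 4.8. *Let $0<\delta<1$, let $n\ge n_0(k,\delta)$ be even, and let $1\le s\le n/2$. There are a table and a partition $X^*$, with cluster sizes $s$ and $n-s$, such that with probability at least $1-\delta$ SCC terminates with*
$$\frac{I(\tilde X;\tilde Y)}{I(X^*;\tilde Y)}\le\frac{C\sqrt{s\ln(2/\delta)}}n.$$

PROOF. Divide the rows into pairs, and call $s$ of them *signal pairs*. Put $\omega_x=1$ and $\omega_x=-1$ on the two rows of each signal pair, and $\omega_x=0$ elsewhere. Let
$$\lambda=\sqrt{2s\ln(4k/\delta)}\ge2,\qquad\gamma=20\lambda,\qquad\gamma'=\gamma\min(1,100ks/n).$$
Set $\gamma_j=\gamma$ for signal pairs and $\gamma_j=\gamma'$ for the others. A row $x$ of pair $j$ receives the vector $\mathbf a_x=\omega_x\mathbf e_0+\sqrt{\gamma_j}\,\mathbf e_j$, where the $\mathbf e_i$ are orthonormal. Let $\bar{\mathbf a}$ be the mean of these vectors.

The table has equally likely columns $(i,\pm)$, with $r_x=1\pm\varepsilon(\mathbf a_x-\bar{\mathbf a})_i$. Then $F=\frac{\varepsilon^2}{n+2}(\Phi+O(\varepsilon))$, where
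$$\Phi=\sum_B\frac{Q_B}{|B|}-n\|\bar{\mathbf a}\|^2,\qquad Q_B=\Bigl\|\sum_{x\in B}\mathbf a_x\Bigr\|^2.$$
For small $\varepsilon$, strict comparisons of $\Phi$ carry over to $F$.

Write $Z_B=\sum_{x\in B}\omega_x$. Call a clustering *regular* if all its clusters satisfy $0.9n/k\le|B|\le1.1n/k$ and $|Z_B|\le\lambda$. We claim that in a regular clustering, every row strictly prefers the cluster of its partner.

Remove a row $x$ of pair $j$. Each resulting cluster $B$ has size $m\in[0.8n/k,\,1.2n/k]$ and $|Z_B|\le\min(s,1.5\lambda)$. Inserting $x$ into $B$ gains
$$\frac{2\omega_xZ_B+\omega_x^2+\gamma_j+2\gamma_j\mathbf 1[\text{the partner is in }B]-Q_B/m}{m+1}.\tag{11}$$
Each pair has $0$, $1$ or $2$ rows in $B$, so
$$\gamma'\le\frac{Q_B}m\le2\gamma'+\frac{4s(\gamma-\gamma')+Z_B^2}m\le2.1\gamma'.\tag{12}$$
If $\gamma'<\gamma$, the last step follows from $Z_B^2\le s\gamma$ and $\gamma'=100ks\gamma/n$. If $\gamma'=\gamma$, it follows from $Z_B^2\le\gamma^2$ and $\gamma=o(m)$.

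If $\omega_x=0$, the numerator of (11) is positive for the partner's cluster and nonpositive for the others. If $\omega_x\ne0$, it is at least $2.85\gamma-2.1\gamma'$ for the partner's cluster and at most $1.2\gamma-\gamma'$ for the others. The first number exceeds $1.5$ times the second, and the denominators differ by a factor of at most $1.5$. This proves the claim.

Consider the process in which every visited row joins its partner, and condition on the order of the first sweep. At each time, a cluster size is a sum of $n/2$ independent variables in $[0,2]$, with mean $n/k$. By Hoeffding's inequality [6] and a union bound, all sizes stay in the regular range with probability at least $1-\delta/2$.

Only signal pairs with no visited member contribute to $Z_B$. The values of $Z_B$ are therefore partial sums, in reverse order, of $s$ independent symmetric variables in $[-1,1]$. By the maximal form of Hoeffding's inequality, some $|Z_B|$ exceeds $\lambda$ with probability at most $2ke^{-\lambda^2/(2s)}=\delta/2$.

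So with probability at least $1-\delta$, the process stays regular and SCC follows it. After one sweep all pairs are united, and SCC has terminated. As in (12), its final value satisfies
$$\Phi\le2.1k\gamma'\le4200k^2s\lambda/n.$$
Let $X^*$ separate the rows with $\omega_x=1$ from the rest. Coordinate $0$ alone gives it $\Phi\ge s$, which completes the proof. □

## 5. CONCLUSION

We have turned the inclusion of Bekkerman and Scholz into tight bounds on retained information. At the worst local optimum, SCC has a guarantee with an exact leading constant, and IT-CC has none. From a random start, one sweep of SCC improves on the guarantee of IT-CC by a factor of order $\sqrt s$. This confirms their conjecture at the level of worst-case guarantees. It does not say that SCC wins on every table.

The results of Section 4 assume equally likely rows, and we have not optimized their dependence on $k$. Finding that dependence is a natural next step. So is extending Lemma 4.4 to the pairwise schedule of DataLoom.
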